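# On the precision with which the population least-squares criterion determines a monotone ridge function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the monotone single index model, minimizing the population least-squares criterion over the ridge function leaves a profile criterion that depends on the index alone. We ask how precisely this profile determines the true ridge function, and find the exact order of the answer for Gaussian covariates. If two nondecreasing ridge functions with values in $[0,1]$ have profiles within $\delta$ of each other, then, up to an additive constant and a reflection, their $L_2$-distance is at most of order $(\log\log(1/\delta))^{-2/5}$. This order is attained. Under a Hölder condition of order $\beta\le1$, the exact exponent is $2(1+\beta)/(5+\beta)$. As a consequence, the minimax squared error for estimating a monotone ridge function from $n$ pairs of binary responses with a random index is of order $(\log\log n)^{-4/5}$.

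AMS subject classification: 62G05, 62G08, 42C05

Key words and phrases: Least-squares; Modulus of continuity; Monotonicity constraint; Sign retrieval; Single index model

## 1 Introduction

The monotone single index model relates a real response $Y$ to a covariate $X\in\mathbb R^d$ through $\mathbb E(Y|X)=\Psi(\alpha_0^TX)$, where the index $\alpha_0$ and the nondecreasing ridge function $\Psi$ are unknown. Least-squares estimation usually proceeds by profiling: one fits a monotone function for each candidate index and compares the residual errors (Balabdaoui et al., 2019; Balabdaoui and Groeneboom, 2020). Up to a constant due to the noise, the population version of this error is

$$\widehat{\mathbb M}_\Psi(\alpha)=\inf_{g\text{ nondecreasing}}\mathbb E\big[(\Psi(\alpha_0^TX)-g(\alpha^TX))^2\big].\tag{1}$$

Balabdaoui et al. (2021) described features of (1) that are common to all bounded ridge functions. The profile is nonincreasing along circular arcs from $-\alpha_0$ to $\alpha_0$, and for Gaussian covariates it depends only on the distance to $\alpha_0$. They also observed in simulations that the curve changes considerably with $\Psi$. This suggests an inverse question: if two ridge functions produce almost the same curve, how close must they be?

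For Gaussian covariates, the curve encodes the absolute values of the Hermite coefficients of $\Psi$. The same generating function appears in the theory of neural networks as the dual activation of Daniely et al. (2016). Among square-integrable functions, every choice of signs gives the same curve (Simon et al., 2022, Theorem 3.1). Any stability must therefore come from the constraints on $\Psi$.

Our question is thus one of sign retrieval. For frames, uniqueness in such problems is governed by the complement property of Balan et al. (2006), which a basis never has. Gröchenig (2020) obtained uniqueness in Gaussian shift-invariant spaces by passing to squares of entire functions. Uniform Lipschitz stability fails in infinite dimension (Cahill et al., 2016). We know of no earlier bound, upper or lower, on the modulus of continuity of the present problem.

We determine this modulus up to absolute constants. It is a power of an iterated logarithm, and its order is the same whether the profile is known on a short arc or on the whole sphere. One of the two logarithms is that of polynomial approximation with the weight $e^{-|t|}$ (Freud et al., 1978; Nevai and Totik, 1986; Bizeul and Klartag, 2025). The upper bound rests on an inequality between Hermite coefficients of different degrees, proved with a smoothed form of Carleman's formula. The lower bound uses the duality between moment matching and polynomial inequalities, familiar from Lepski et al. (1999), on two complementary sets of degrees.

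The paper is organized as follows. Section 2 states the results. Section 3 shows by examples that boundedness and Gaussianity cannot be dropped, and Section 4 discusses the exponent and some open questions. Section 5 contains the proofs, apart from two lemmas from complex analysis that are proved in Appendix A.

## 2 Main results

### 2.1 The inverse problem

Let $d\ge2$ and let $X$ be a centered Gaussian vector with invertible covariance matrix $\Sigma$. Put $\mathbb S^{d-1}=\{\alpha:\alpha^T\Sigma\alpha=1\}$, fix $\alpha_0\in\mathbb S^{d-1}$, and write $\rho(\alpha)=\alpha^T\Sigma\alpha_0$ and $\rho_+=\max(\rho,0)$.

For $\beta\in[0,1]$, let $\mathcal M_\beta$ be the set of nondecreasing functions $\Psi:\mathbb R\to[0,1]$ such that $|\Psi(t)-\Psi(t')|\le|t-t'|^\beta$ for $t\ne t'$. In particular, $\mathcal M_0$ contains all nondecreasing functions with values in $[0,1]$. Set

$$\gamma=\frac{2(1+\beta)}{5+\beta},\qquad\text{so that}\qquad\frac1\gamma=\frac12+\frac2{1+\beta}.\tag{2}$$

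Thus $\gamma=2/5$ without any smoothness, and $\gamma=2/3$ for Lipschitz functions. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

Let $Z$ be standard Gaussian with density $\varphi$, and let $H_k=(-1)^k\varphi^{(k)}/\varphi$ be the Hermite polynomials. Define

$$a_k(u)=\frac{\mathbb E[u(Z)H_k(Z)]}{\sqrt{k!}},\qquad K_{u,v}(r)=\sum_{k\ge1}a_k(u)a_k(v)r^k,\qquad K_u=K_{u,u}.$$

If $(Z,Z_r)$ is a standard Gaussian pair with correlation $r$, then $K_{u,v}(r)=\operatorname{cov}(u(Z),v(Z_r))$. We write $\operatorname{sd}(u)$ for the standard deviation of $u(Z)$.

By Theorem 2.4 of Balabdaoui et al. (2021), the minimizer in (1) is the conditional expectation given $\alpha^TX$ when $\rho(\alpha)>0$, and is constant otherwise. Hence

$$\widehat{\mathbb M}_\Psi(\alpha)=K_\Psi(1)-K_\Psi(\rho_+^2(\alpha))=\sum_{k\ge1}a_k(\Psi)^2\big(1-\rho_+^{2k}(\alpha)\big).\tag{3}$$

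The profile is unchanged when a constant is added to $\Psi$, or when $\Psi$ is replaced by $\Psi^*(t)=1-\Psi(-t)$. We therefore use the pseudo-distance

$$\operatorname{dist}(\Psi,\Phi)=\min\{\operatorname{sd}(\Psi-\Phi),\ \operatorname{sd}(\Psi-\Phi^*)\}.$$

### 2.2 The modulus of continuity

In the first theorem the profile need only be known on a small set. It is also needed only up to an additive constant, which allows for an unknown noise level.

**Theorem 2.1.** *Let $\mathcal S\subset\mathbb S^{d-1}$ be a connected set on which $\rho_+$ is not constant. There exists $\delta_0>0$, depending only on the interval $J=\rho_+^2(\mathcal S)$, with the following property. If $\Psi,\Phi\in\mathcal M_\beta$, $0<\delta\le\delta_0$, and $\widehat{\mathbb M}_\Psi-\widehat{\mathbb M}_\Phi$ is within $\delta$ of a constant on $\mathcal S$, then*

$$\operatorname{dist}(\Psi,\Phi)\le C\big(\log\log(1/\delta)\big)^{-\gamma}.$$

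By (3), the hypothesis says that $K_\Psi-K_\Phi$ is within $\delta$ of a constant on $J$. The next theorem shows that the bound cannot be improved.

**Theorem 2.2.** *For every $\beta\in[0,1]$ and all sufficiently small $\delta>0$, there exist $\Psi,\Phi\in\mathcal M_\beta$ with $a_0(\Psi)=a_0(\Phi)$ such that*

$$\sum_{k\ge1}\big|a_k(\Psi)^2-a_k(\Phi)^2\big|\le\delta\qquad\text{and}\qquad\operatorname{dist}(\Psi,\Phi)\ge c\big(\log\log(1/\delta)\big)^{-\gamma}.$$

*In particular, $|\widehat{\mathbb M}_\Psi-\widehat{\mathbb M}_\Phi|\le\delta$ on the whole of $\mathbb S^{d-1}$.*

Together, the two theorems show that the modulus has the same order when all the squared coefficients are given directly, with total error $\delta$. The iterated logarithm is therefore caused by the loss of the signs, and not by the extraction of coefficients from the curve.

### 2.3 Estimation from paired responses

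The function $K_\Psi$ is observed with noise in the following version of the model. Subject $i\in\{1,\dots,n\}$ has an unobserved index $\alpha_i\sim\mathcal N(0,I_d)$ and is tested at two known Euclidean unit vectors $x_{i1},x_{i2}$. Given $\alpha_i$, the responses $Y_{i1},Y_{i2}$ are independent Bernoulli variables with means $\Psi(\alpha_i^Tx_{i1})$ and $\Psi(\alpha_i^Tx_{i2})$. The subjects are independent. Put $r_i=x_{i1}^Tx_{i2}$.

**Theorem 2.3.** *Suppose that $r_1,\dots,r_n$ form a regular grid of a fixed nondegenerate interval $J\subset[0,1]$. Then, for all sufficiently large $n$,*

$$c(\log\log n)^{-2\gamma}\le\inf_{\hat\Psi}\sup_{\Psi\in\mathcal M_\beta}\mathbb E\big[\operatorname{dist}(\hat\Psi,\Psi)^2\big]\le C(\log\log n)^{-2\gamma},$$

*where the infimum is over all estimators. The lower bound holds for every choice of the unit vectors.*

## 3 Some examples

*Unbounded ridge functions.* The two polynomials $H_5(t)+40t\pm H_3(t)$ are odd and increasing, and formula (3) remains valid for them. They have the same profile but are at a positive distance. So monotonicity alone gives no stability.

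*Non-Gaussian covariates.* Let $X$ be uniform on the unit disc of $\mathbb R^2$, let $\alpha,\alpha_0$ be Euclidean unit vectors, and put $\rho=\alpha^T\alpha_0$ and $P(t)=2t^3-t$. Direct integration gives

$$\mathbb E[P(\alpha_0^TX)\,|\,\alpha^TX=t]=P(\rho)P(t),\qquad\mathbb E[\alpha^TX\,P(\alpha^TX)]=0.$$

Define $\Psi_\pm(t)=\frac12+\frac14\{t\pm P(t)/5\}$ on $[-1,1]$, and extend these functions continuously by constants. They belong to $\mathcal M_1$, and their conditional expectations given $\alpha^TX=t$ are

$$\tfrac12+\tfrac\rho4\{t\pm(2\rho^2-1)P(t)/5\}.$$

Since $|P'|\le5$, these are nondecreasing for $\rho\ge0$ and nonincreasing for $\rho\le0$. The minimizer in (1) is therefore the conditional expectation in the first case and a constant in the second. By orthogonality, $\Psi_+$ and $\Psi_-$ have the same profile. Yet $\Psi_\pm^*=\Psi_\pm$, and their difference is not constant.

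## 4 Discussion

The proofs explain the exponent (2). The extremal pairs have the form $g+u+v$ and $g+u-v$, where $g$ is odd and restores monotonicity, while $u$ and $v$ are even and have almost disjoint Hermite spectra. The function $u$ is a wide bump of frequency $\sigma\ll1$, with standard deviation of order $\sigma^2$. The function $v$ oscillates at a frequency $\lambda\gg1$, and the constraints limit its standard deviation to order $\lambda^{-(1+\beta)/2}$. The two spectra can be separated to precision $\delta$ when $\lambda/\sigma$ is of order $\log\log(1/\delta)$. Equating the two standard deviations gives (2).

Several questions remain open. The extremal pairs differ in their even parts, so they do not give the exact exponent for symmetric ridge functions, those with $\Psi=\Psi^*$. We have also treated $\Sigma$ as known. Finally, we do not know the rate in Theorem 2.3 when each subject gives three or more responses.

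## 5 Proof of the main results

### 5.1 Proof of Theorem 2.1

For a function $u$ of bounded variation, let $du$ be its distributional derivative and $V(u)$ the total mass of $|du|$. Integration by parts gives

$$\sqrt{k!}\,a_k(u)=\int H_{k-1}\varphi\,du,\qquad k\ge1.\tag{4}$$

With Mehler's expansion of the bivariate Gaussian density, this yields the formula of Price (1958):

$$K'_{u,v}(r)=\frac1{2\pi\sqrt{1-r^2}}\iint\exp\Big\{-\frac{(t+t')^2}{4(1+r)}-\frac{(t-t')^2}{4(1-r)}\Big\}\,du(t)\,dv(t').\tag{5}$$

On the strip $|\operatorname{Re}r|<1$ we have $\operatorname{Re}\{1/(1\pm r)\}>0$. So (5) extends $K'_{u,v}$ holomorphically to this strip, and

$$|K'_{u,v}(r)|\le\frac{V(u)V(v)}{2\pi|1-r^2|^{1/2}}.\tag{6}$$

Let $u_e,u_o$ be the even and odd parts of $(\Psi+\Phi)/2$, and let $v_e,v_o$ be those of $(\Psi-\Phi)/2$. All four functions have variation at most one and satisfy the Hölder condition defining $\mathcal M_\beta$. Moreover,

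$$\operatorname{dist}(\Psi,\Phi)^2=4\operatorname{sd}(v_o)^2+4\min\{\operatorname{sd}(u_e)^2,\operatorname{sd}(v_e)^2\}.\tag{7}$$

In this subsection, $\tau=\frac1{32}\log\log(1/\delta)$, and $\delta$ is taken sufficiently small depending only on $J$.

**Lemma 5.1.** *If $(u,v)$ is $(u_e,v_e)$ or $(u_o,v_o)$, then $|K'_{u,v}(r)|\le e^{-\tau^4}$ for $r=0$ and for $r=\frac12+i\theta$ with $|\theta|\le\tau$.*

*Proof.* Let $D=K_\Psi-K_\Phi$, and let $b$ be a constant with $|D-b|\le\delta$ on $J$. Then $|D-b|\le2$ on the unit disc. Apply the two-constants theorem (see Ransford, 1995) in the disc slit along a compact nondegenerate subinterval of $J\cap[0,1)$. It gives $|D-b|\le2\delta^\eta$ for $|r|\le3/4$, with $\eta=\eta(J)>0$. By Cauchy's estimate, $|D'|\le16\delta^\eta$ for $|r|\le5/8$.

By (6), $|D'|\le1$ for $|\operatorname{Re}r|\le3/4$. Suppose that $|D'|\le h\le1$ on the disc of radius $1/16$ about a point $r$ with $\operatorname{Re}r=\pm1/2$. The three-circles theorem gives $|D'|\le h^{1/2}$ on the concentric disc of radius $1/8$, hence on the discs of radius $1/16$ about $r\pm i/16$. Iterating, we obtain for $|\theta|\le\tau$

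$$|D'(\pm\tfrac12+i\theta)|\le(16\delta^\eta)^{2^{-16\tau-1}}\le\exp\{-\tfrac\eta4\sqrt{\log(1/\delta)}\}\le e^{-\tau^4}.$$

The lemma follows because $K_{u_e,v_e}$ and $K_{u_o,v_o}$ are the even and odd parts of $D/4$. □

We now pass from the product of two functions to their values at different points. Write $z=x+iy$ and $\mathbb H=\{x>0\}$. For $R\ge1$, define a measure on $\mathbb H$ by

$$d\kappa_R=\frac{8R^2x}{\pi(|z|^2+R^2)^3}\,dx\,dy.$$

We have $\int f\,d\kappa_R=R^{-1}\int f(Rz)\,d\kappa_1(z)$, so polar coordinates give

$$\begin{gathered}\int x\,d\kappa_R=1,\qquad\int|z|^2d\kappa_R\le CR,\\ \int\{1+|z|+\log^+(1/x)\}\,d\kappa_R\le C,\qquad\int x\log(1+x)\,d\kappa_R\le\log R+C.\end{gathered}\tag{8}$$

The next lemma is proved in Appendix A.1.

**Lemma 5.2.** *If $F$ is holomorphic on $\mathbb H$ and $|F(z)|\le(1+x)^x$, then*

$$\frac1p\log|F(p)|\le\int\log|F|\,d\kappa_R\qquad\text{for all }0<p\le R.$$

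It leads to the main inequality.

**Lemma 5.3.** *If $(u,v)$ is $(u_e,v_e)$ or $(u_o,v_o)$, then for $1\le j,k\le\tau^2$,*

$$|a_j(u)|^{1/j}\,|a_k(v)|^{1/k}\le\frac C\tau\sqrt{\frac{\max(j,k)}{\min(j,k)}}.\tag{9}$$

*Proof.* We may assume that $j$ and $k$ have the parity of $u$ and $v$, since otherwise the left-hand side vanishes. Define

$$W_u(s)=e^{-s^2/2}\int e^{ist}\,du(t),\qquad A_u(z)=\int_0^\infty s^{z-1}W_u(s)\,ds\quad(z\in\mathbb H).$$

Note that $W_u$ is even if $u$ is odd, and odd if $u$ is even. Since $H_{j-1}(t)\varphi(t)=\frac1{2\pi}\int(-is)^{j-1}e^{ist-s^2/2}ds$, formula (4) gives

$$|A_u(j)|=\pi\sqrt{j!}\,|a_j(u)|.\tag{10}$$

*Growth of each factor.* For $x\ge1$, we have $|A_u(z)|\le e^{1/2}\Gamma(x)\le e^{1/2}(1+x)^x$. For $0<x\le1$, we claim that, uniformly in $t\in\mathbb R$,

$$\Big|\int_0^\infty s^{z-1}e^{ist-s^2/2}ds\Big|\le C(|z|^{-1}+|z|).$$

Split the integral at $s_0=1/(1+|t|)$. On $[0,s_0]$ we have $|e^{ist-s^2/2}-1|\le s/s_0$, so this part is at most $|z|^{-1}+1$. If $|t|\le1$, the other part is bounded. If $|t|>1$, integrate $e^{ist}$ by parts. The function $s^{z-1}e^{-s^2/2}$ has modulus at most $1/s_0$ at $s_0$, and its derivative has modulus at most $C(1+|z|)s^{-2}$. Since $1/s_0\le2|t|$, this part is at most $C(1+|z|)$. The claim follows.

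Therefore, for a small absolute constant $c_0\le1$, the function

$$F_u(z)=c_0\,\frac z{(1+z)^2}\,A_u(z)$$

satisfies the hypothesis of Lemma 5.2. Also $|F_u|\le|A_u|$, and (10) gives $|F_u(j)|^{1/j}\ge c\sqrt j\,|a_j(u)|^{1/j}$. The same statements hold for $v$ and $k$.

*Smallness of the product.* Fourier inversion of the Gaussian density in (5) gives, throughout the strip,

$$\begin{aligned}K'_{u,v}(r)&=\frac1{4\pi^2}\iint_{\mathbb R^2}W_u(s)W_v(s')e^{-rss'}ds\,ds'\\&=\frac1{2\pi^2}\iint_{(0,\infty)^2}W_u(s)W_v(s')\big(e^{-rss'}\pm e^{rss'}\big)ds\,ds',\end{aligned}$$

where the sign depends on the common parity. For $x>1$ and real $w$, Laplace's formula reads

$$\frac1{2\pi i}\int_{\operatorname{Re}r=1/2}e^{rw}r^{-z}dr=\frac{w_+^{z-1}}{\Gamma(z)}.$$

Fubini's theorem applies because $e^{-(s^2+s'^2-ss')/2}$ is integrable. Hence

$$A_u(z)A_v(z)=\pm\frac{\pi\Gamma(z)}i\int_{\operatorname{Re}r=1/2}K'_{u,v}(r)\,r^{-z}dr.$$

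On this line, (6) gives $|K'_{u,v}(r)|\le1/(2\pi|r|)$, so the identity extends to all of $\mathbb H$ by analyticity. Split the integral at $|\operatorname{Im}r|=\tau$, and use Lemma 5.1 and $|r^{-z}|\le|r|^{-x}e^{\pi|y|/2}$. This gives

$$|A_u(z)A_v(z)|\le\Gamma(x)e^{\pi|y|/2}\big\{\tau^{-x}/x+2\pi\tau2^xe^{-\tau^4}\big\}.$$

For large $\tau$, the expression in braces is at most $2\tau^{-x}/x$ if $x\le\tau^3$, and at most $2^x$ otherwise. Since $\Gamma(x)\le(1+x)^x/x$,

$$\log|F_uF_v|\le x\log(1+x)+2\log^+(1/x)+C(1+|z|)-x\,\mathbf 1_{\{x\le\tau^3\}}\log\tau.$$

Take $R=\max(j,k)\le\tau^2$. By (8), $\int x\mathbf 1_{\{x>\tau^3\}}d\kappa_R\le C/\tau$, and so

$$\int\log|F_uF_v|\,d\kappa_R\le\log(CR/\tau).$$

Applying Lemma 5.2 to $F_u$ at $j$ and to $F_v$ at $k$, we get $|F_u(j)|^{1/j}|F_v(k)|^{1/k}\le CR/\tau$. This implies (9). □

We can now prove the theorem.

*Truncation of the spectrum.* Let $f$ be any of the four functions $u_e,v_e,u_o,v_o$. For real $N\ge1$ and $r=1-1/N$,

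$$\sum_{k>N}a_k(f)^2\le2\sum_{k\ge1}a_k(f)^2(1-r^k)=\mathbb E\big[(f(Z)-f(Z_r))^2\big]\le2N^{-(1+\beta)/2}.\tag{11}$$

For the last inequality, note that the conditional density of $Z$ given $Z_r-Z$ is at most one, and that $\int(f(t+h)-f(t))^2dt\le|h|^{1+\beta}$.

Put $\epsilon=B\tau^{-\gamma}$, where $B\ge1$ is a large absolute constant, and take $\delta$ so small that $\epsilon<1$. Let $N_1=(64/\epsilon^2)^{2/(1+\beta)}$. Then $N_1\le C\tau^{8/5}\le\tau^2$, and by (11) the tail beyond $N_1$ is at most $\epsilon^2/32$.

Call $f$ *large* if $\sum_{k\ge2}a_k(f)^2\ge\epsilon^2/16$. Since $1/48+1/32<1/16$, a large function has a coefficient with $2\le k\le N_1$ and $|a_k(f)|\ge2^{-k-1}\epsilon$. For that coefficient, $|a_k(f)|^{1/k}\ge\epsilon^{1/k}/4$.

*The two functions of a pair cannot both be large.* Otherwise, choose such degrees $j$ and $k$ for them, say with $j\le k$. As $j\ge2$, inequality (9) gives

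$$\epsilon^{1/2}\le C\epsilon^{-1/k}\sqrt k/\tau.$$

If $k\ge1/\epsilon$, then $\epsilon^{-1/k}\sqrt k\le2\sqrt{N_1}$. If $2\le k<1/\epsilon$, then $\epsilon^{-1/k}\sqrt k\le1/\epsilon$. In both cases this quantity is at most $C\epsilon^{-2/(1+\beta)}$. By (2), it follows that $\epsilon^{1/\gamma}\le C/\tau$, which is false for large $B$.

Even functions have $a_1=0$, so this proves $\min\{\operatorname{sd}(u_e),\operatorname{sd}(v_e)\}\le\epsilon/4$.

*The odd parts.* Here we use monotonicity. Write $u=u_o$, $v=v_o$ and $a=a_1(u)$. The functions $u+v$ and $u-v$ are the odd parts of $\Psi$ and $\Phi$, so they are nondecreasing. Consequently,

$$|v(t)-v(t')|\le|u(t)-u(t')|,\qquad\operatorname{sd}(v)\le\operatorname{sd}(u),\qquad|a_1(v)|\le a\le1.$$

By Lemma 5.1, $a_1(v)^2\le|K'_{u,v}(0)|\le\epsilon^2/2$.

Suppose that $\operatorname{sd}(v)\ge\epsilon$. Then $\sum_{k\ge3}a_k(v)^2\ge\epsilon^2/2$, so $v$ is large and $u$ is not. In particular, $a^2\ge15\epsilon^2/16$. Put $N_2=16a^2/\epsilon^2$, which lies in $[1,\tau^2]$, and $r=1-1/N_2$. As in (11),

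$$\sum_{k>N_2}a_k(v)^2\le\mathbb E\big[(u(Z)-u(Z_r))^2\big]\le2\Big(\frac{a^2}{N_2}+\frac{\epsilon^2}{16}\Big)=\frac{\epsilon^2}4.$$

Hence $|a_k(v)|\ge2^{-k}\epsilon$ for some $3\le k\le N_2$. Now (9) with $j=1$ gives

$$\tfrac12a\epsilon^{1/3}\le C\sqrt{N_2}/\tau=4Ca/(\epsilon\tau),$$

that is, $\epsilon^{4/3}\le C/\tau$. This is false for large $B$, because $\gamma\le2/3$. Thus $\operatorname{sd}(v_o)<\epsilon$, and the theorem follows from (7). □

### 5.2 Proof of Theorem 2.2

Let $N$ be a large integer. In this subsection we set

$$\tau=\log N,\qquad m=\lceil\tau^{8/(5+\beta)}\rceil,\qquad m_1=\lceil B_1\tau m\rceil,\qquad\lambda=10\sqrt m,\qquad\sigma=b_1\sqrt m/\tau,$$

where $B_1$ and $b_1$ are the absolute constants of Lemma 5.4 below. For large $N$ we have $\tau\le m<m_1<N$ and $\sigma\le1/2$. Both $\sigma^2$ and $\lambda^{-(1+\beta)/2}$ are of order $\tau^{-\gamma}$.

Partition $\{0,\dots,N\}$ into

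$$\begin{aligned}\Lambda_1&=\{k:m<k\le m_1\}\cup\{k\text{ even}:m_1<k\le N\},\\ \Lambda_2&=\{k:0\le k\le m\}\cup\{k\text{ odd}:m_1<k\le N\},\end{aligned}$$

and put $I_1=[0,\sigma]$ and $I_2=[\lambda/2,3\lambda/2]$. The following lemma is proved in Appendix A.2.

**Lemma 5.4.** *The constants $B_1,b_1>0$ can be chosen so that the following holds for $\ell=1,2$ and all large $N$. If $Q(w)=\sum_{k\in\Lambda_\ell}q_kw^k$ is a real polynomial with $|Q(w)|\le e^w$ for all $w\ge0$, then*

$$|Q(s^2)|\,e^{-s^2/2}\le e^{-m}\qquad\text{for all }s\in I_\ell.$$

*Two initial functions.* Let $f(t)=\{\sin(t/4)/(t/4)\}^2$. This is the characteristic function of a symmetric law on $[-1/2,1/2]$, and $|f(t)|+|f'(t)|\le C/(1+t^2)$. With $t_j=j\lambda^{-\beta}$, define the even functions

$$f_1(t)=f(\sigma t),\qquad f_2(t)=\lambda^{-\beta}\cos(\lambda t)\sum_{|j|\le\lambda^\beta}f(\lambda(t-t_j)).$$

Then $f_\ell(t)=\int\cos(st)\,d\mu_\ell(s)$ for a signed measure $\mu_\ell$ on $I_\ell$ of total variation at most $3$.

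Since $f(t)=1-t^2/48+O(t^4)$, we have $\operatorname{sd}(f_1)\ge c\sigma^2$. Since $f\ge0$, integration over the disjoint intervals $|t-t_j|<1/(2\lambda)$ gives $\mathbb E[f_2(Z)^2]\ge c\lambda^{-1-\beta}$. Also $|\mathbb E f_2(Z)|\le3e^{-\lambda^2/8}$. Therefore

$$\operatorname{sd}(f_\ell)\ge c\tau^{-\gamma},\qquad\ell=1,2.\tag{12}$$

We also claim that, for all $t\in\mathbb R$ and $h>0$,

$$\int_t^{t+h}|f_\ell'|\le C\min(h^\beta,1).\tag{13}$$

This is clear for $f_1$. For $f_2$, we have

$$|f_2'(t)|\le C\lambda^{1-\beta}\sum_{|j|\le\lambda^\beta}\{1+\lambda^2(t-t_j)^2\}^{-1}.$$

The right-hand side has integral at most $C$, which settles $h\ge1$. It is bounded by $C\lambda^{1-\beta}$, which settles $h\le1/\lambda$. Extending the sum to all integers gives a function of period $\lambda^{-\beta}$ whose integral over a period is $C\lambda^{-\beta}$. So for $1/\lambda\le h\le1$, the integral in (13) is at most $C(h+\lambda^{-\beta})\le2Ch^\beta$.

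*Separation of the spectra.* Consider the subspace of $C_0([0,\infty))$ formed by the functions $Q(s^2)e^{-s^2}$, where $Q$ has exponents in $\Lambda_\ell$. By Lemma 5.4, the functional

$$Q(s^2)e^{-s^2}\longmapsto\int Q(s^2)e^{-s^2/2}d\mu_\ell(s)$$

has norm at most $3e^{-m}$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu_\ell$ on $[0,\infty)$ of total variation at most $3e^{-m}$. Put

$$g_\ell(t)=\int\cos(st)\,e^{-s^2/2}d\nu_\ell(s),$$

so that $|g_\ell|\le3e^{-m}$ and $|g_\ell'|\le3e^{-m}$. The identity $\mathbb E[\cos(sZ)H_{2k}(Z)]=(-1)^ks^{2k}e^{-s^2/2}$ shows that

$$a_{2k}(f_\ell-g_\ell)=0\qquad\text{for }k\in\Lambda_\ell.$$

Coefficients of odd degree vanish by parity. Hence $a_k(f_1-g_1)\,a_k(f_2-g_2)=0$ for all $k\le2N$. For the remaining degrees, the same identity gives

$$|a_k(f_1-g_1)|\le\frac3{\sqrt{k!}}\Big(\sigma^k+\sup_{s\ge0}s^ke^{-s^2}\Big)\le6\cdot2^{-k/2}.$$

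By the Cauchy–Schwarz inequality, $\sum_k|a_k(f_1-g_1)\,a_k(f_2-g_2)|\le C2^{-N}$.

To obtain bounded variation, define

$$u(t)=f_1(t)-g_1(\min(|t|,N)),\qquad v(t)=f_2(t)-g_2(\min(|t|,N)),$$

and subtract from each its Gaussian mean. The truncation changes $g_\ell(Z)$ by at most $Ce^{-N^2/4}$ in $L_2$, so

$$\sum_{k\ge1}|a_k(u)a_k(v)|\le C2^{-N}.\tag{14}$$

The functions $u$ and $v$ are even and bounded by $C$. They still satisfy (12), and they satisfy (13) because $Ne^{-m}\le1$.

*Restoring monotonicity.* Let $g(t)=\int_0^t(|u'|+|v'|)$, which is odd, and put

$$\Psi=\tfrac12+\eta(g+u+v),\qquad\Phi=\tfrac12+\eta(g+u-v).$$

Both functions are nondecreasing and have Gaussian mean $1/2$. By (13), they belong to $\mathcal M_\beta$ for a small absolute constant $\eta>0$. By parity,

$$a_k(\Psi)^2-a_k(\Phi)^2=4\eta^2a_k(u)a_k(v).$$

Moreover, $\Psi-\Phi=2\eta v$ and $\Psi-\Phi^*=2\eta u$, so $\operatorname{dist}(\Psi,\Phi)\ge c(\log N)^{-\gamma}$. In view of (14), the choice $N=\lceil2\log_2(1/\delta)\rceil$ completes the proof. □

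### 5.3 Proof of Theorem 2.3

The law of $(Y_{i1},Y_{i2})$ is determined by the common mean $a_0(\Psi)$ and by

$$\mathbb E[Y_{i1}Y_{i2}]=p_\Psi(r_i),\qquad\text{where }p_\Psi=a_0(\Psi)^2+K_\Psi.$$

For the lower bound, take the pair of Theorem 2.2 with $\delta=n^{-2}$. Then $|p_\Psi-p_\Phi|\le n^{-2}$ on $[-1,1]$, so the two laws of the sample are within $2/n$ in total variation. By the triangle inequality, no estimate is within less than $\operatorname{dist}(\Psi,\Phi)/2$ of both functions. The maximal risk is therefore at least $\frac18(1-2/n)\operatorname{dist}(\Psi,\Phi)^2$.

For the upper bound, fix a compact nondegenerate interval $J'\subset J\cap[0,1)$. By (6), the functions $p_\Psi$ are uniformly Lipschitz on $J'$. Divide $J'$ into $\lceil\sqrt n\rceil$ equal cells, and let $\hat p$ be the average of the products $Y_{i1}Y_{i2}$ in each cell. By Hoeffding's inequality, $\sup_{J'}|\hat p-p_\Psi|\le n^{-1/5}$ with probability at least $1-1/n$ for large $n$, uniformly in $\Psi$.

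Let $\hat\Psi$ be any element of $\mathcal M_\beta$ with $\sup_{J'}|\hat p-p_{\hat\Psi}|\le n^{-1/5}$, and let $\hat\Psi=0$ if there is none. On the above event, $K_{\hat\Psi}-K_\Psi$ is within $2n^{-1/5}$ of a constant on $J'$, so Theorem 2.1 applies. Outside this event, $\operatorname{dist}(\hat\Psi,\Psi)\le1$. □

## A Two lemmas from complex analysis

### A.1 Proof of Lemma 5.2

Let $G(z,w)=\log|(z+\bar w)/(z-w)|$ be the Green function of $\mathbb H$, and let

$$q(w)=\frac{2\operatorname{Re}w}{|w|^2+R^2}.$$

Direct differentiation shows that $-\Delta q/(2\pi)$ is the density of $\kappa_R$. By the Riesz decomposition, a nonnegative superharmonic function dominates the Green potential of its Riesz measure. Thus $\int G(z,w)\,d\kappa_R(z)\le q(w)$. On the other hand, for $0<p\le R$,

$$G(p,w)=\operatorname{artanh}\frac{2p\operatorname{Re}w}{|w|^2+p^2}\ge p\,q(w).$$

Summing over the zeros proves the lemma for finite Blaschke products.

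By Carathéodory's theorem (Garnett, 1981, Theorem I.2.1), every holomorphic function bounded by one is a pointwise limit of finite Blaschke products. Fatou's lemma, applied to minus the logarithms of their moduli, proves the lemma when $|F|\le1$.

In general, let $\psi(z)=Tz/(T+z)$ for $T>1$. On $\mathbb H$,

$$0<\operatorname{Re}\psi<T,\qquad|\psi(z)|\le|z|,\qquad|\psi(z)-z|\le|z|^2/T.$$

The function $(F\circ\psi)\,(1+T)^{-\psi}$ is bounded by one. We have $\psi(p)\le p$, and (8) gives $\int\operatorname{Re}\psi\,d\kappa_R\ge1-CR/T$. The bounded case therefore yields

$$\frac1p\log|F(\psi(p))|\le\int\log|F\circ\psi|\,d\kappa_R+\frac{CR\log(1+T)}T.$$

The integrands are bounded above by the integrable function $|z|\log(1+|z|)$. Letting $T\to\infty$ and using Fatou's lemma again completes the proof. □

### A.2 Proof of Lemma 5.4

We use two classical facts about a polynomial $P$ (see Ransford, 1995).

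* *Bernstein's inequality.* If $\deg P\le k$ and $|P|\le1$ on a segment with center $w_0$ and half-length $h$, then $|P(w)|\le(1+2|w-w_0|/h)^k$ on $\mathbb C$. For the segment $[0,h]$, this gives $|P(w)|\le(3+4|w|/h)^k$.
* *Poisson's inequality.* If $\xi$ is a standard Cauchy variable, then $\log|P(x+iy)|\le\mathbb E\log|P(x+y\xi)|$.

Put $\omega(t)=5N\log(1+|t|/N)$. If $\deg P\le N$ and $|P(t)|\le Ae^t$ for $t\ge0$, then

$$\log|P(t)|\le\log A+\omega(t)\qquad\text{for }t\ge0.\tag{15}$$

Indeed, $t\le\omega(t)$ for $t\le N$. For $t>N$, Bernstein's inequality on $[0,N]$ gives $\log|P(t)/A|\le N+N\log(7t/N)\le\omega(t)$.

Moreover, if $|x+iy|\le R$ with $R\ge1$, then

$$\mathbb E\,\omega(x+y\xi)\le5RN\,\mathbb E\log\Big(1+\frac{1+|\xi|}N\Big)\le CR\tau,\tag{16}$$

as is seen by splitting the expectation at $|\xi|=N$.

**The case $\ell=2$.** Write $Q=Q_0+Q_1$, where $\deg Q_0\le m$, and $Q_1$ is odd and divisible by $w^{m_1}$. Let $A=\max(e^m,\max_{[0,m]}|Q_0|)$.

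By Bernstein's inequality, $|Q_0(t)|\le A4^me^t$ for $t\ge0$, and so $|Q_1(t)|\le2A4^me^t$. Since $Q_1$ is odd, the bound (15) for $Q_1$ holds on the whole real line. Poisson's inequality and (16) give

$$|Q_1(w)|\le2A4^me^{C\tau m}\qquad\text{for }|w|\le225\,e\,m.$$

By the Schwarz lemma,

$$|Q_1(w)|\le2A4^me^{C\tau m-m_1}\le A/2\qquad\text{for }|w|\le225m,$$

provided that $B_1$ is large enough. We fix such a $B_1$.

On $[0,m]$ we now have $|Q_0|\le e^m+A/2$, whence $A\le2e^m$. If $s\in I_2$, then $25m\le s^2\le225m$. Bernstein's inequality for $Q_0$ gives

$$|Q(s^2)|e^{-s^2/2}\le A\big(903^m+\tfrac12\big)e^{-25m/2}\le e^{-m}.$$

**The case $\ell=1$.** Now $Q$ is divisible by $w^m$, and its odd part $Q_o(w)=\{Q(w)-Q(-w)\}/2$ has degree at most $m_1$. Put $L=\log^+\max_{|y|\le m}|Q_o(iy)|$. By Bernstein's inequality,

$$|Q_o(w)|\le e^L(1+2|w|/m)^{m_1}.$$

Since $Q(-t)=Q(t)-2Q_o(t)$, it follows from (15) that for all real $t$,

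$$\log|Q(t)|\le\omega(t)+\log3+m_1\log(1+2|t|/m)+L\,\mathbf 1_{\{t<0\}}.$$

Poisson's inequality and (16) then give

$$\log|Q(x+iy)|\le C\tau m+L\,\mathbb P(x+y\xi<0)\qquad\text{for }|x+iy|\le m.$$

On the imaginary axis the probability is at most $1/2$. Hence $L\le C\tau m+L/2$, and so $\log|Q(w)|\le C\tau m$ for $|w|\le m$.

Let $P(\zeta)=Q(m\zeta^2)$. We have $\log|P|\le C\tau m$ on the unit disc and $\log|P|\le m$ on $[-1,1]$. In the upper or lower half-disc, the harmonic measure of the semicircle at $\zeta$ is

$$\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le2|\zeta|.$$

By the two-constants theorem, $\log|P(\zeta)|\le Cm$ for $|\zeta|\le1/\tau$. As $P$ is divisible by $\zeta^{2m}$, the Schwarz lemma gives

$$|P(\zeta)|\le e^{Cm}(\tau|\zeta|)^{2m}\le e^{-m}\qquad\text{for }|\zeta|\le b_1/\tau,$$

provided that $b_1$ is small enough. Taking $\zeta=s/\sqrt m$ with $s\in I_1$ completes the proof. □
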